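# Globally Optimal Minimum-Energy Pulses of Bounded Amplitude for the Bloch Equations with $T_2\le T_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimum-energy pulses of bounded amplitude that steer the Bloch system from equilibrium to a prescribed state, for all relaxation times $T_2\le T_1\le\infty$. The duration is any fixed number, or is free if $T_1<\infty$. We prove that every normal extremal in a meridian plane is globally optimal up to and including its first return to the longitudinal axis. If the amplitude bound exceeds the feasibility threshold of the target, the optimal pulse is such an extremal and is unique up to a constant phase. For targets off the axis, it switches at most twice whenever the derivative of the minimum energy with respect to the final transverse magnetization is nonnegative. We also construct optimal $\pi$ pulses of finite duration with three switchings, for small $T_2/T_1>0$.

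## 1. Introduction

The Maximum Principle [1] is a standard tool for designing Nuclear Magnetic Resonance pulses in the presence of relaxation. It gives only necessary conditions, and the problems are not convex in the control, so a pulse that satisfies these conditions need not be the best one. Here we prove global optimality for minimum-energy transfers that start from equilibrium, with both relaxation mechanisms present and the amplitude bounded.

Stefanatos [2] found the minimum-energy $\pi/2$ and $\pi$ pulses for $T_1=\infty$, free duration and unlimited amplitude. Stefanatos and Li [3] added an amplitude bound and derived from the Maximum Principle feedback laws with zero, one or two switchings. Bonnard, Cots, Shcherbakova and Sugny [4] included longitudinal relaxation, with unbounded controls. They classified extremals and studied optimality through conjugate points, the Hamilton–Jacobi–Bellman equation and numerical computation. Clark, Bloch, Colombo and Rooney [5] treated a related energy problem by a Rayleigh–Ritz method. Weiß, Wimberger and Guéry-Odelin [6] recently computed bounded minimum-energy transfers between two thermal states by shooting, keeping the lowest-energy extremal. For the time-optimal problem, see [7, 8].

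Our main result, the Theorem of Section 3.4, extends that of [3] in four ways:

- Every $T_1\ge T_2$ is allowed.
- The duration may be prescribed.
- The target is arbitrary, provided the amplitude bound exceeds its feasibility threshold.
- Optimality and uniqueness are proved among all two-component pulses.

We know of no earlier global optimality theorem for this problem with finite $T_1$ and bounded amplitude.

The general tools are classical: a verification function of Arrow–Krotov type [9, 10], a Picone-type identity for the linearized equations, and Hadamard's global inversion argument. The squared length of the magnetization is also a familiar coordinate, see [5]. The difficulty is that the verification inequality can fail while the control is saturated. Lemma 3 shows that its second-order form is restored at the end of the saturated arc.

Section 2 states the problem and Section 3 solves it. Section 4 recovers the pulses of [3] as a limit and constructs pulses with three switchings.

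## 2. Optimal Control of the Bloch System with Two Relaxation Rates

We measure time in units of $T_2$ and set $\gamma=T_2/T_1\in[0,1]$ and $\delta=1-\gamma$. On resonance, the normalized Bloch equations are

$$\dot x=-x-u_yz,\qquad \dot y=-y+u_xz,\qquad \dot z=\gamma(1-z)+u_yx-u_xy. \tag{1}$$

A *pulse* is a square-integrable field on $I=[-T,0]$ with $(u_x^2+u_y^2)^{1/2}\le m$, where $0<m\le\infty$. Its energy is $E=\frac12\int_I(u_x^2+u_y^2)\,dt$. The magnetization starts from $(0,0,1)$. When $\gamma>0$ we also allow $T=\infty$, with $I=(-\infty,0]$ and the initial condition understood as a limit.

Let $\rho=(x^2+y^2)^{1/2}$. Put $u=(u_xy-u_yx)/\rho$ where $\rho>0$, and $u=0$ elsewhere. Then $(0,\rho,z)$ solves (1) with the field $(u,0)$. This operation, which we call *folding*, increases neither amplitude nor energy. If it preserves the energy, then $u_xx+u_yy=0$ almost everywhere, so the azimuth is constant on each interval where $\rho>0$.

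It therefore suffices to study $X=(y,z)$, starting from $N=(0,1)$, with

$$\dot X=A(u)X+\gamma N,\qquad A(u)=-\operatorname{diag}(1,\gamma)+uJ,\qquad J(y,z)=(z,-y). \tag{2}$$

Since $J$ is skew, the propagator of $A(u)$ over a time $\tau\ge0$ has singular values in $[e^{-\tau},e^{-\gamma\tau}]$. In particular, for $T=\infty$ each pulse has a unique bounded trajectory, and this trajectory tends to $N$ as $t\to-\infty$. The quantity $R=|X|^2$ satisfies

$$\dot R=-2R+2\delta z^2+2\gamma z=\gamma(1-R)-\gamma(1-z)^2-(2-\gamma)y^2, \tag{3}$$

so $|X|\le1$. For two pulses $u,\tilde u$, the difference $\xi=\tilde X-X$ obeys

$$\dot\xi=A(u)\xi+(\tilde u-u)J\tilde X,\qquad |\xi(t)|\le\int_{-T}^te^{-\gamma(t-s)}|\tilde u-u|\,ds. \tag{4}$$

By the Arzelà–Ascoli theorem, weak $L^2$ convergence of pulses implies locally uniform convergence of trajectories. Hence $E+\Psi(X(0))$ has a minimizer for every continuous $\Psi$.

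For a target $X_0=(y_0,z_0)$ with $y_0\ge0$, let $V_T(X_0)$ be the least energy of a pulse with $X(0)=X_0$. The *feasibility threshold* $m_T(X_0)$ is the infimum of $\|u\|_\infty$ over all square-integrable controls on $I$ that reach $X_0$. The transfer is impossible for $m<m_T(X_0)$. The $\pi/2$ and $\pi$ pulses correspond to $X_0=(r,0)$ and $X_0=(0,-r)$.

## 3. Derivation of the Optimal Pulses

With multiplier $\Lambda=(p,q)$, the control Hamiltonian is

$$H=-\tfrac12u^2+uL-py+\gamma q(1-z),\qquad L=\Lambda\cdot JX=pz-qy.$$

A *multiplier* of a pulse is any solution of $\dot\Lambda=-A(u)^{\mathsf T}\Lambda$, that is,

$$\dot p=p+uq,\qquad \dot q=\gamma q-up. \tag{5}$$

For every pulse and multiplier we have $|L(t)|\le|\Lambda(t)|\le e^{\gamma t}|\Lambda(0)|$, and differentiation gives

$$\dot L=np-\delta L,\qquad n=2\delta z+\gamma. \tag{6}$$

An *extremal* is a trajectory from $N$ together with a multiplier such that

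$$u=\operatorname{sat}L:=\max\{-m,\min\{m,L\}\}. \tag{7}$$

The derivative of $\Lambda(0)\cdot X(0)$ in the direction of a control variation $v$ is $\int vL\,dt$. So for smooth $\Psi$, every minimizer of $E+\Psi(X(0))$ is an extremal with $\Lambda(0)=-\nabla\Psi(X(0))$. The system (2), (5), (7) is locally Lipschitz, so an extremal is determined by its value at any one time.

Let $h(L)=\max_{|u|\le m}(uL-u^2/2)$, so that $h'=\operatorname{sat}$. Along an extremal $H$ is constant. It equals $h(L(-T))$ if $T<\infty$ and $0$ if $T=\infty$, so $H\ge0$. We also set $G=h(L)-\delta py$ and, where $y\ne0$, $\beta=p/y$. These satisfy

$$\dot G=\gamma up,\qquad \dot\beta=2\beta-\frac{uL}{y^2},\qquad \Lambda-\beta X=\Big(0,-\frac Ly\Big). \tag{8}$$

We call an extremal *one-sided* if $y\ge0$ on $I$ and $y\not\equiv0$. We first determine the sign of the transverse multiplier $p$.

**Lemma 1.** *On a one-sided extremal, $y>0$ on $(-T,0)$. There is $t_*\in(-T,0]$ such that $p>0$ for all $t<t_*$ in $I$ and $p<0$ on $(t_*,0]$. On $(-T,t_*]$, both $L$ and $G$ are positive and $G$ is nondecreasing.*

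*If $y(0)=0$, then $p(0)<0$. In that case there is $c>0$ such that, near $t=0$, $y\ge c|t|$ if $z(0)\neq0$ and $y\ge c|t|^3$ if $z(0)=0$.*

*Proof.* Suppose $y(t_0)=0$. The set $\{y=p=0\}$ is invariant, so $p(t_0)\ne0$. If $z(t_0)\ne0$, then $\dot y(t_0)=z\operatorname{sat}(pz)$ has the sign of $p(t_0)$. If $z(t_0)=0$, then $\gamma>0$, because $|X|\ge e^{-T}$ when $\gamma=0$. By (2) and (6), we then have $z\sim\gamma(t-t_0)$ and $u\sim\gamma p(t_0)(t-t_0)$, so

$$y\sim\tfrac13\gamma^2p(t_0)(t-t_0)^3.$$

In both cases $y$ has the sign of $p(t_0)(t-t_0)$ near $t_0$. This excludes interior zeros and proves the assertions about $t=0$. It also gives $p(-T)>0$ when $T<\infty$.

At a zero of $p$ we thus have $y>0$. Moreover $q\ne0$ there, since otherwise $u\equiv0$. Hence $\dot p=-uL/y<0$ at every zero, and $p$ has at most one zero.

If $T<\infty$, then $L(-T)=p(-T)>0$ and $G(-T)>0$. If $T=\infty$, then $n>0$ near $-\infty$, and $e^{\delta t}L=\int_{-\infty}^te^{\delta s}np\,ds$ has the sign of $p$ there. So does $e^ty=\int_{-\infty}^te^suz\,ds$. Therefore $p$ and $L$ are positive near $-\infty$, and by (8) so is $G$.

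In either case $G$ is nondecreasing as long as $L>0$ and $p\ge0$. A first zero of $L$ in $(-T,t_*]$ would give $G=-\delta py\le0$, which is impossible. ∎

We examine the intervals before and after $t_*$ separately.

### 3.1 Positive Transverse Multiplier

**Lemma 2.** *On a one-sided extremal, up to time $t_*$, the value $L=m$ occurs at most twice and $\{L>m\}$ is an interval, possibly empty. On this part of the extremal $u$ is unimodal, that is, nondecreasing and then nonincreasing, where either part may be absent.*

*Proof.* It suffices to show that $L$ has no local minimum in $(-T,t_*)$ with $L\le m$. Suppose that $\dot L=0$ and $u=L$ at some time in this interval. If $\delta=0$, then $\dot L=p>0$, so we must have $\delta>0$. By (6), $n>0$ and

$$p=\frac{\delta u}{n},\qquad qy=-\frac{gu}{n},\qquad g=\delta z+\gamma\ge\frac n2.$$

Write $w=1-z\ge0$. The inequality $H\ge0$ becomes

$$un\ge2\delta y+\frac{2\gamma wg}{y}.$$

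It follows that $uy>\gamma w$ and $ung/y\ge2\delta g\ge\delta n$. Differentiating (6) gives

$$\ddot L=\frac un\Big[2\delta^2(\gamma w-uy)+\delta n-\frac{ung}{y}\Big]<0.\qquad∎$$

**Lemma 3.** *On a one-sided extremal, suppose $u=m$ on $[t_1,t_2]\subset(-T,t_*)$ and $L(t_1)=L(t_2)=m$. Then, in the Euclidean operator norm,*

$$\beta(t_2)\,\big\|e^{(t_2-t_1)A(m)}\big\|^2\le\beta(t_1).$$

*Proof.* Put $\tau=t_2-t_1>0$, $k=(1+\gamma)/2$ and $\Omega=m^2-\delta^2/4$. The matrix

$$B=A(m)+k\,\mathrm{Id}=\begin{pmatrix}-\delta/2&m\\-m&\delta/2\end{pmatrix}$$

satisfies $B^2=-\Omega\,\mathrm{Id}$. Let $S$ solve $\ddot S+\Omega S=0$ with $S(0)=0$ and $\dot S(0)=1$. Then $e^{\tau B}=\dot S(\tau)\mathrm{Id}+S(\tau)B$. This matrix has determinant $1$, and the squares of its entries sum to $2+\delta^2S(\tau)^2$. Its norm $\sigma$ therefore satisfies

$$\sigma-\sigma^{-1}=\delta|S(\tau)|. \tag{9}$$

On $[t_1,t_2]$, the positive functions $a=e^{-kt}p$ and $b=e^{kt}y$ obey

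$$\ddot a+\Omega a=0,\qquad \ddot b+\Omega b=\gamma me^{kt}\ge0,\qquad a\dot b-\dot ab=mL-\delta py.$$

We use subscripts for values at $t_1,t_2$ and write $Y_i=a_ib_i=p_iy_i$. Since $S(t-t_1)=a_1a(t)\int_{t_1}^ta^{-2}$, the function $S$ is positive on $(0,\tau]$. Variation of constants then gives

$$a_1b_2-a_2b_1\ge S(\tau)\,(m^2-\delta Y_1).$$

Now $G_i=m^2/2-\delta Y_i$, and $0<G_1\le G_2$ by Lemma 1. Hence $\delta Y_2\le\delta Y_1<m^2/2$, and $m^2-\delta Y_1\ge\delta\sqrt{Y_1Y_2}$. With $\nu=(a_1b_2/(a_2b_1))^{1/2}$ we obtain

$$\nu-\nu^{-1}=\frac{a_1b_2-a_2b_1}{\sqrt{Y_1Y_2}}\ge\delta S(\tau).$$

By (9), $\nu\ge\sigma$. The claim follows because $\nu^2=e^{2k\tau}\beta_1/\beta_2$ and $\sigma=e^{k\tau}\|e^{\tau A(m)}\|$. ∎

**Lemma 4.** *Let $T<\infty$ and $\Lambda_0=(p_0,q_0)$ with $p_0>0$. Exactly one extremal has $\Lambda(0)=\Lambda_0$ and $p>0$ on $I$. It minimizes $E-\Lambda_0\cdot X(0)$ over all pulses.*

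*Proof.* For an extremal with $p(0)>0$,

$$p>0\text{ on }I\iff y\ge0\text{ on }I, \tag{10}$$

and in this case the extremal is one-sided. Indeed, $y\equiv0$ would force $X\equiv N$, $u\equiv0$ and $p=L\equiv0$. So Lemma 1 gives one implication. The other follows from $\frac d{dt}(e^{2t}y/p)=e^{2t}uL/p^2\ge0$.

Let $U$ be the open set of initial multipliers whose extremals have $p>0$ on $I$. Define $F:U\to\{p>0\}$ by $F(\Lambda(-T))=\Lambda(0)$.

*Step 1: $F$ is a local diffeomorphism.* The difference quotients of $\operatorname{sat}$ lie in $[0,1]$, and $|L|=m$ at no more than two times. By dominated convergence $F$ is $C^1$. Its derivative is $\eta(-T)\mapsto\eta(0)$, where $\xi(-T)=0$ and

$$\dot\xi=A(u)\xi+vJX,\qquad \dot\eta=-A(u)^{\mathsf T}\eta+vJ\Lambda,\qquad v=\mathbf 1_{\{L<m\}}(\eta\cdot JX+\Lambda\cdot J\xi).$$

These equations give $\frac d{dt}(\eta\cdot\xi)=v^2-2v\,\Lambda\cdot J\xi$. Set $W=\eta\cdot\xi-\beta|\xi|^2$. Since $\dot y(-T)>0$ and $\xi=O(t+T)$, we have $W\to0$ as $t\downarrow-T$. Where $L<m$, (8) gives

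$$\dot W=\Big(v-\frac{u\,\xi_y}{y}\Big)^2+\frac{2G\,\xi_z^2}{y^2}\ge0.$$

By Lemma 2 there is at most one saturated arc. On it $v=0$, so $\eta\cdot\xi$ is constant and $\dot\xi=A(m)\xi$. If the arc starts at $-T$, then $\xi=0$ and $W=0$ on it. If it is an interior arc $[t_1,t_2]$, Lemma 3 gives $W(t_2)\ge W(t_1)$.

Suppose $\eta(0)=0$. Let $s$ be the initial time of the saturated arc if that arc ends at $0$, and let $s=0$ otherwise. If $s=-T$, then $\xi\equiv0$. If $s>-T$, then $W(s)\ge0$, and so

$$0=\eta(0)\cdot\xi(0)=\eta(s)\cdot\xi(s)\ge\beta(s)|\xi(s)|^2.$$

In both cases $\xi(0)=0$. Backward uniqueness gives $\eta(-T)=0$.

*Step 2: $F$ is proper.* Suppose a sequence of final multipliers converges in $\{p>0\}$. Since $|\Lambda(-T)|\le|\Lambda(0)|$, a subsequence of the initial multipliers converges. The limit extremal has $y\ge0$ and $p(0)>0$, so its initial multiplier lies in $U$ by (10).

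*Step 3: $F$ is injective.* A proper local diffeomorphism into a connected manifold has a constant number of preimages. Take two extremals with the same $\Lambda(0)$, and put $d=\int|u-\tilde u|\,dt$. By (4) and (5), $|X-\tilde X|\le d$ and $|\Lambda-\tilde\Lambda|\le d\,|\Lambda(0)|e^{\gamma t}$. Hence

$$|u-\tilde u|\le|L-\tilde L|\le2d\,|\Lambda(0)|\,e^{\gamma t}. \tag{11}$$

If $2T|\Lambda(0)|<1$, integration gives $d=0$. So the number of preimages is at most one.

Finally, take a minimizer of $E-\Lambda_0\cdot X(0)$ and fold it. Since $p_0>0$, it remains a minimizer. It is therefore an extremal with $\Lambda(0)=\Lambda_0$ and $y\ge0$. By (10) and Step 3, it is the unique extremal of the statement. ∎

**Lemma 5.** *Let $(X,\Lambda)$ be a one-sided extremal with control $u$ and $T\le\infty$. For every pulse $\tilde u$ and every $t\in(-T,t_*]$,*

$$\frac12\int_{-T}^t(\tilde u^2-u^2)\,ds\ge\Lambda(t)\cdot\big(\tilde X(t)-X(t)\big). \tag{12}$$

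*Proof.* By continuity we may take $t<t_*$. For $T<\infty$, apply Lemma 4 on $[-T,t]$.

For $T=\infty$, choose $t_0<t$ with $|\Lambda(t_0)|\le\gamma/4$. Let $(X_j,\Lambda_j)$ be the extremal of Lemma 4 on $[-j,t_0]$ with $\Lambda_j(t_0)=\Lambda(t_0)$. Extend its control $u_j$ by zero to earlier times, and put $d_j=\int_{-\infty}^{t_0}|u_j-u|<\infty$. The derivation of (11), with final time $t_0$, gives

$$d_j\le\tfrac12d_j+\int_{-\infty}^{-j}|u|,$$

so $d_j\to0$. Continued to time $t$, these extremals converge uniformly to $(X,\Lambda)$ on $[t_0,t]$. Thus $p_j>0$ on $[-j,t]$ for large $j$. Their controls are uniformly bounded and converge in $L^1$, so their energies converge. Apply the finite-duration inequality to $u_j$ and the restriction of $\tilde u$ to $[-j,t]$, and let $j\to\infty$ using (4). ∎

### 3.2 Negative Transverse Multiplier

Fix a one-sided extremal and a competing pulse $\tilde u$ of energy $\tilde E$. With $\xi=\tilde X-X$, define

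$$D(t)=\frac12\int_{-T}^t(\tilde u^2-u^2)\,ds-\Lambda\cdot\xi-\frac12\min\{\beta,0\}\,|\xi|^2. \tag{13}$$

Lemma 5 says that $D(t_*)\ge0$. On $(t_*,0)$, write $v=\tilde u-u$. By (4), (5) and (8),

$$2\dot D=v^2+2v(u-L)-\frac{2vL\,\xi_y}{y}+\frac{uL\,\xi_y^2}{y^2}+K\xi_z^2,\qquad K=\frac{uL-2\delta py}{y^2}.$$

Put $\mu=\max\{1,|L|/m\}$, so that $L=\mu u$. Completing the square gives the exact identity

$$2\dot D=\mu\Big(\tilde u-\frac{u\tilde y}{y}\Big)^2+(\mu-1)(u^2-\tilde u^2)+K(\tilde z-z)^2. \tag{14}$$

All three terms are nonnegative, since $p<0$ and since $\mu>1$ only where $|u|=m$. Moreover $K>0$ almost everywhere. This is clear if $\delta>0$. If $\delta=0$, then $\dot L=p<0$, so $L$ vanishes at most once.

**Lemma 6.** *A one-sided extremal has the least energy among all pulses that reach its endpoint. It is the only minimizer with $y\ge0$.*

*Proof.* Let $\tilde X(0)=X(0)$. We claim that $D(t)\to\tilde E-E$ as $t\uparrow0$. Only the case $y(0)=0$ needs an argument. Integrating (4) backward from $0$ gives $|\xi|=o(|t|^{1/2})$, by the Cauchy–Schwarz inequality. If also $z(0)=0$, then $|\tilde X|\le2|t|$ by (2), and the estimate improves to $|\xi|=o(|t|^{3/2})$. In both cases $\beta|\xi|^2\to0$ by Lemma 1, which proves the claim. Consequently

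$$\tilde E-E=D(t_*)+\int_{t_*}^0\dot D\,dt\ge0.$$

Suppose equality holds and $\tilde y\ge0$. By (14), $\tilde z=z$ on $[t_*,0]$. The first form of (3) and the common endpoint give $\tilde R=R$ there, hence $\tilde X=X$ on $[t_*,0]$.

Also $D(t_*)=0$, so by (12) the pulse $\tilde u$ minimizes $\frac12\int_{-T}^{t_*}\tilde u^2-\Lambda(t_*)\cdot\tilde X(t_*)$. Up to time $t_*$ it is therefore an extremal, with the same state and multiplier as $(X,\Lambda)$ at $t_*$. So the two trajectories coincide on all of $I$. The controls coincide too, since $y>0$ on $(-T,0)$. ∎

### 3.3 Reaching a Prescribed Target

We need the following observation.

**(S)** *Suppose a trajectory is at $N$ at the start of an interval, which may be $-\infty$, and a nonzero multiplier has $L\equiv0$ on that interval. Then $X\equiv N$ on it.*

Indeed, as long as $n>0$, equation (6) gives $p=0$. Then $q\ne0$, so $y=0$ and $z=1$. Hence $n$ keeps the value $2-\gamma>0$.

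**Lemma 7.** *If $X_0\ne N$ and $m>m_T(X_0)$, some one-sided extremal ends at $X_0$.*

*Proof.* Fix a pulse $\tilde u$ that reaches $X_0$ with $|\tilde u|\le m'<m$. Let $u_j$ be a folded minimizer of $E+\frac j2|X(0)-X_0|^2$. Then $E_j\le\tilde E$ and $X_j(0)\to X_0$. For large $j$ this is a one-sided extremal with

$$\Lambda_j(0)=j\,(X_0-X_j(0)).$$

If $\Lambda_j(0)$ has a bounded subsequence, a limit of these extremals proves the lemma. We suppose that $|\Lambda_j(0)|\to\infty$ and derive a contradiction.

Let $t_j$ be the time $t_*$ of the $j$-th extremal, and let $D_j$ be (13) for this extremal and the competitor $\tilde u$. We have $y_j(0)>0$, since otherwise $p_j(0)=jy_0\ge0$, contrary to Lemma 1. Also $\beta_j(0)\ge-j$. Therefore

$$0\le D_j(t_j)\le D_j(0)\le\tilde E-E_j-\tfrac j2|X_0-X_j(0)|^2\le\tilde E. \tag{15}$$

Along a subsequence, $t_j\to\bar t\in[-T,0]$ and $u_j$ converges weakly to a pulse whose trajectory $\bar X$ ends at $X_0$. We may also assume that $\Lambda_j/|\Lambda_j(0)|$ converges locally uniformly to a nonzero multiplier $\bar\Lambda$ of this pulse.

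Write $L_j=u_j+(\mu_j-1)u_j$. The first term is bounded in $L^2$. The second vanishes if $m=\infty$. Otherwise, by (14) and (15), its $L^1(t_j,0)$ norm is at most $2m\tilde E/(m^2-m'^2)$. Hence

$$\bar L\equiv0\quad\text{on }(\bar t,0). \tag{16}$$

If $\bar t=-T$, then (S) gives $X_0=N$, a contradiction.

Let $\bar t>-T$. Divide (12), taken at time $t_j$, by $|\Lambda_j(0)|$ and pass to the limit. For the trajectory $X'$ of any pulse we obtain

$$\bar\Lambda(\bar t)\cdot X'(\bar t)\le\bar\Lambda(\bar t)\cdot\bar X(\bar t). \tag{17}$$

By the bound $D_j(t_j)\le\tilde E$, equality holds for $X'=\tilde X$. So $\tilde u$ maximizes the left side of (17). It lies strictly inside the amplitude bound, so the first variation vanishes. Thus the multiplier of $\tilde u$ with value $\bar\Lambda(\bar t)$ at $\bar t$ has $L\equiv0$ before $\bar t$. By (S), $\tilde X(\bar t)=N$.

In particular $\bar t<0$. So $p_j(t_j)=0$ for large $j$, and $\bar p(\bar t)=0$. Equality in (17) now reads $\bar z(\bar t)=1$, that is, $\bar X(\bar t)=N$. Then (16) and (S) again give $X_0=N$. ∎

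**Lemma 8.** *Under the hypotheses of Lemma 7, the multiplier of the optimal extremal is unique. If $y_0>0$, then $V_T$ is differentiable at $X_0$ and $\nabla V_T(X_0)=\Lambda(0)$. If $T=\infty$, then for large finite $T'$,*

$$0<V_{T'}(X_0)-V_\infty(X_0)=O(e^{-2\gamma T'}).$$

*Proof.* There is a nondegenerate compact interval $I'\subset(-T,0)$ on which $|L|<m$. Otherwise $|u|\equiv m$, and the pulse $\tilde u$ of Lemma 7 would have less energy.

We claim that no nonzero multiplier $\Lambda'$ of $u$ has $L'\equiv0$ on $I'$. Suppose one does. Since $y>0$, the component $p'$ cannot vanish on $I'$, so $n\equiv0$ there by (6). On $I'$ we then have $\delta>0$ and

$$z=-\frac{\gamma}{2\delta},\qquad uy=\gamma(1-z),\qquad \dot u=\dot L=-\delta u.$$

If $\gamma>0$, these relations give $u>0$ and $\dot y=\delta y>0$, whereas $\dot y=-y+uz<0$. If $\gamma=0$, they give $z=u=q=0$. The set $\{z=q=0\}$ is then invariant for the extremal system, which contradicts $z(-T)=1$. This proves the claim.

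Two multipliers that satisfy (7) for the same pulse have the same $L$ on $I'$, so they coincide.

The claim also says that variations supported in $I'$ move $X(0)$ in every direction. Choose bounded $v_1,v_2$ supported in $I'$ such that the endpoint of $u+\epsilon_1v_1+\epsilon_2v_2$ is a smooth local diffeomorphism of $\epsilon$ near $0$. These pulses are admissible for small $\epsilon$. Since $\int uv_i=\int Lv_i$, for $X'$ near $X_0$ we get

$$V_T(X')\le V_T(X_0)+\Lambda(0)\cdot(X'-X_0)+O(|X'-X_0|^2).$$

If $y_0>0$, the inequality $D(0)\ge0$ gives the matching lower bound.

Finally, let $T=\infty$ and replace $u$ by zero before $-T'$. By (4) and $|u|\le|\Lambda(0)|e^{\gamma t}$, the state at the start of $I'$ changes by $O(e^{-2\gamma T'})$. The implicit function theorem restores the endpoint with $\epsilon=O(e^{-2\gamma T'})$, which gives the upper bound. The difference is positive by Lemma 6, because a finite pulse extended by zero has $y=0$ at early times. ∎

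### 3.4 Summary of the Results

A *switching* is an interior time at which the pulse enters or leaves an arc with $|u|=m$.

**Theorem.** *Let $0\le\gamma\le1$, $0<m\le\infty$ and $0<T\le\infty$, with $\gamma>0$ if $T=\infty$.*

1. *Every one-sided extremal is a global minimum-energy pulse to its endpoint for the full system (1). It is the only one, apart from rotations about the $z$-axis when the endpoint lies on that axis.*
2. *If $X_0\ne N$ and $m>m_T(X_0)$, exactly one one-sided extremal ends at $X_0$. If also $y_0>0$, its final multiplier is $\nabla V_T(X_0)$.*
3. *If, in addition to these hypotheses, $\partial V_T/\partial y\ge0$ at $X_0$, then the optimal pulse is positive and unimodal. It has at most one saturated arc, hence at most two switchings.*
4. *If $\gamma>0$, $X_0\ne N$ and $m>m_\infty(X_0)$, the infimum of the energy over all finite durations is $V_\infty(X_0)$. No finite pulse attains it, and $V_T(X_0)-V_\infty(X_0)=O(e^{-2\gamma T})$ as $T\to\infty$.*

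*Proof.* Part 1 follows from Lemma 6 and folding, since $y>0$ on $(-T,0)$. Parts 2 and 4 follow from Lemmas 6–8. In part 3 we have $p(0)\ge0$, so $t_*=0$, and Lemmas 1 and 2 apply to the whole pulse. ∎

For finite $T$, one may therefore choose any initial multiplier with $p(-T)>0$ and integrate (2), (5), (7). Stopping at any time up to the first return to $y=0$ gives a global optimum, with no need to compare it with other extremals.

For a $\pi/2$ pulse, the condition in part 3 fails only if a larger final magnetization can be obtained with less energy.

## 4. Examples

We first take $\gamma=0$ and $1/2<m<\infty$. Write $X=r(\sin\theta,\cos\theta)$ and $s=\sin\theta\cos\theta$. Then $\lambda=\Lambda\cdot X$ is constant, $\dot\theta=u-s$, and

$$h(L)-sL=H+\lambda\sin^2\theta. \tag{18}$$

Take $p(-T)>0$ and $\lambda=q(-T)>0$, so that $H>0$. The left side of (18) has its minimum $-s^2/2$ at $L=s$. Hence $L$ stays on the branch $L>s$, and

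$$u(\theta)=\min\Big\{m,\ s+\sqrt{s^2+2\lambda\sin^2\theta+2H}\Big\}. \tag{19}$$

By the Theorem, this feedback law is globally optimal for every final angle $\theta_f\in(0,\pi]$, with

$$T=\int_0^{\theta_f}\frac{d\theta}{u-s},\qquad \ln r_f=-\int_0^{\theta_f}\frac{\sin^2\theta\,d\theta}{u-s},\qquad E=\int_0^{\theta_f}\frac{u^2\,d\theta}{2(u-s)}.$$

Setting $H=0$ and $2\lambda=\kappa^2>0$ in (19) gives the law of Stefanatos and Li [3]. Since $u-s\ge\min\{m-\frac12,\sqrt{2\lambda}\}\sin\theta$, both $r_f$ and $E$ are continuous for $\lambda>0$ and $H\ge0$. At $H=0$, $r_f$ is strictly increasing in $\lambda$. We can thus let $H\downarrow0$ with the target fixed and $2\lambda\to\kappa^2$, and then $T\to\infty$. As $V_T$ is nonincreasing in $T$, the energy of the law in [3] is the infimum over all pulses of finite duration.

The pulses in [3] have at most two switchings. We now show that *for each $m\in(1/2,\infty)$ and all sufficiently small $\gamma>0$, some optimal $\pi$ pulse of finite duration has exactly three switchings.*

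Start with $\gamma=0$ and initial multiplier $(m,\lambda)$, where $\lambda>0$. Continue this solution slightly beyond both $\theta=0$ and $\theta=\pi$. Here $H=m^2/2$, so by (18), $L-m$ is a positive multiple of

$$\sin\theta\,(m\cos\theta+\lambda\sin\theta).$$

It has three simple zeros: an upward crossing at $\theta=0$, a downward crossing at $\cot\theta=-\lambda/m$, and an upward crossing at $\theta=\pi$. At $\theta=\pi$ the trajectory meets the axis transversally, with $q=-\lambda/r\le-\lambda$.

Now take $\gamma>0$ small and initial multiplier $(m-\epsilon,\lambda)$, with $\epsilon=\gamma\lambda/(4m)$. By continuous dependence, the first return to the axis occurs at a nearby time, with $z<0$ and $q\le-\lambda/2$. By (6), $L$ changes little in $C^1$, so $L-m$ still has exactly three simple zeros, close to the old ones.

The first zero comes after the start, where $L=m-\epsilon$. The third comes before the return to the axis, because at that time conservation of $H$ gives

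$$h(L)=\frac{(m-\epsilon)^2}{2}-\gamma q(1-z)\ge\frac{m^2}{2}+\frac{\gamma\lambda}{4}>h(m).$$

The pulse is therefore unsaturated, saturated, unsaturated and saturated again. By the Theorem it is, up to phase, the unique minimum-energy $\pi$ pulse for its duration and final magnetization.

## 5. Conclusion

For $T_2\le T_1$ and transfers from equilibrium, the extremal equations together with the condition $y\ge0$ guarantee global optimality. Above the feasibility threshold they identify exactly one optimal pulse, up to phase. This turns a shooting computation into a certificate of optimality.

For finite $T_1$ the pulses are described by these equations, not in closed form, and we have not bounded the number of switchings after $t_*$. Other initial states, the range $T_1<T_2\le2T_1$, and the description of all optimal pulses at $m=m_T(X_0)$ are not treated here.
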